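# Risk Envelopes of Mixed Superquantiles: A Proof by Rounding Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Royset showed that the risk envelope of a mixture of superquantiles is the closed integral of the envelopes being mixed. We give a short proof of their theorem for square-integrable random variables on any probability space and any weighting probability measure $\lambda$ on $[0,1)$. Superquantile envelopes grow with the probability level, so rounding the level down to a finite grid produces admissible step functions, and Fatou's lemma shows that these suffice. No measurable selection theorem, normal integrand or product measure is needed. When $\int(1-\beta)^{-1/2}d\lambda(\beta)<\infty$, as is the case for second-order superquantiles, we also recover the weak compactness of the envelope and the description of its risk identifiers, and we show that the closure can be omitted.

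**Keywords:** superquantiles, conditional value-at-risk, mixed superquantiles, second-order superquantiles, risk envelopes, risk identifiers

## 1 Introduction

A coherent measure of risk is put to work in dual methods of optimization by writing it as a worst-case expectation. The densities over which the worst case is taken form its *risk envelope*. For mixtures of superquantiles this set was determined by Rockafellar and Royset [9, Theorem 3.1], and our purpose is to reach their result by a more elementary route.

Some notation will make the difficulty visible. A random variable $X$ with distribution function $F_X$ and finite mean has *quantiles* and *superquantiles*

$$
q_X(\beta)=\min\{x\mid F_X(x)\ge\beta\},\qquad \bar q_X(\beta)=\frac1{1-\beta}\int_\beta^1 q_X(\gamma)\,d\gamma, \tag{1}
$$

defined for $\beta\in(0,1)$ and $\beta\in[0,1)$, respectively. The superquantile, also called conditional value-at-risk (CVaR), is the maximum of $E[XQ]$ over a simple set $\mathcal Q_\beta$ of densities. Averaging over $\beta$ gives the mixed superquantile, or spectral, measures of risk [1]. Their envelopes should be the corresponding averages of the sets $\mathcal Q_\beta$. To prove this, one has to choose nearly maximizing densities for all $\beta$ at once, in a measurable and integrable way.

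In [9] this is done with normal integrands. An interchange rule for minimization and integration is derived from measurable selection theorems, and is followed by a joint measurability lemma and Fubini's theorem. Several other results are close. Finite mixtures, where the difficulty does not arise, are treated by Ang, Sun and Yao [2]. Cherny [4, Theorem 4.4] had earlier obtained the counterpart of the formula for densities in $\mathcal L^1$; see also [6, Section 5.3]. Sun and Yao [11, Theorem 4] give the $\mathcal L^2$ formula for one family of polynomial weights, leaving the interchange of supremum and integral to the reader. Righi [8] handles mixtures of general convex risk measures on $\mathcal L^\infty$, under an assumption that makes every choice of densities measurable.

Our proof rests on the observation that *the sets $\mathcal Q_\beta$ are nested*. A density that is optimal at one level remains feasible at all higher levels, so finitely many optimal densities already define an admissible selection. Approximating a set-valued integral by finite sums is an old idea; see, for example, Artstein and Burns [3]. What nesting adds is that the sums belong to the integral exactly. Only a scalar limit then remains to be taken.

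Section 2 fixes the setting, and Section 3 proves the theorem. Section 4, on which that proof does not depend, treats the closure operation and risk identifiers. The classical facts about a single superquantile are proved in the Appendix, so that no result on risk measures is taken on trust.

## 2 Superquantile Framework

Let $(\Omega,\mathcal F,\mathbb P)$ be any probability space, and let $\mathcal L^2=\mathcal L^2(\Omega,\mathcal F,\mathbb P)$, with norm $\|\cdot\|_2$. Inequalities between random variables hold almost surely. For $X\in\mathcal L^2$, the function $q_X$ has the distribution of $X$ under Lebesgue measure on $(0,1)$. It is therefore integrable, and (1) shows that $\bar q_X$ is finite and continuous on $[0,1)$, with $\bar q_X(0)=E[X]$.

For $\beta\in[0,1)$, consider the closed convex set

$$
\mathcal Q_\beta:=\{Q\in\mathcal L^2\mid 0\le Q\le 1/(1-\beta),\ E[Q]=1\}.
$$

**2.1 Proposition** (a single superquantile). *Let $0\le\alpha\le\beta<1$ and $X\in\mathcal L^2$. Then*

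(i) $1\in\mathcal Q_\alpha\subset\mathcal Q_\beta$;

(ii) $\|Q\|_2\le(1-\beta)^{-1/2}$ *for all* $Q\in\mathcal Q_\beta$;

(iii) $\bar q_X(\beta)=\max_{Q\in\mathcal Q_\beta}E[XQ]$, *the maximum being attained. In particular,* $\bar q_X(\beta)\ge E[X]$.

These facts are well known; see [5], and [7] for their history. The few lines needed to verify them are in the Appendix.

**2.2 Definition** (mixed superquantiles and their envelopes). *A weighting measure $\lambda$ is a Borel probability measure on $[0,1)$, taken with its completion. Its mixed superquantile measure of risk is*

$$
\mathcal R(X):=\int\bar q_X(\beta)\,d\lambda(\beta)\in\big[E[X],\infty\big],\qquad X\in\mathcal L^2 .
$$

*The risk envelope of $\mathcal R$ is the closed convex set*

$$
\mathcal E:=\{Q\in\mathcal L^2\mid E[XQ]\le\mathcal R(X)\text{ for all }X\in\mathcal L^2\}.
$$

*A risk identifier at $X$ is a maximizer of $E[XQ]$ over $Q\in\mathcal E$.*

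We also set

$$
\kappa:=\int(1-\beta)^{-1/2}\,d\lambda(\beta)\in[1,\infty].
$$

The *second-order superquantile* at level $\alpha\in[0,1)$ is the case where $\lambda$ is uniform on $(\alpha,1)$. It has $\kappa=2/\sqrt{1-\alpha}$.

## 3 Dualization Through Step Functions

Let $\mathcal M$ be the space of Bochner $\lambda$-integrable maps $q:[0,1)\to\mathcal L^2$. It contains the measurable maps with finitely many values, and its elements satisfy

$$
E\Big[X\int q\,d\lambda\Big]=\int E[Xq(\beta)]\,d\lambda(\beta)\quad(X\in\mathcal L^2),\qquad
\Big\|\int q\,d\lambda\Big\|_2\le\int\|q(\beta)\|_2\,d\lambda(\beta). \tag{2}
$$

Call $q\in\mathcal M$ a *selection* if $q(\beta)\in\mathcal Q_\beta$ for $\lambda$-a.e. $\beta$. Let $\mathcal I$ be the set of integrals $\int q\,d\lambda$ of selections, and let $\mathcal S\subset\mathcal I$ be the set of integrals of selections with finitely many values. We write $\operatorname{cl}$ for norm closure in $\mathcal L^2$.

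The following is [9, Theorem 3.1], with the added information that $\mathcal S$ is dense in the envelope.

**3.1 Theorem** (envelope of a mixture). *For every weighting measure $\lambda$, the set $\mathcal Q:=\operatorname{cl}\mathcal I$ is nonempty and convex, $\mathcal Q=\operatorname{cl}\mathcal S=\mathcal E$, and*

$$
\mathcal R(X)=\sup_{Q\in\mathcal Q}E[XQ]\quad\text{for all }X\in\mathcal L^2. \tag{3}
$$

*If $\kappa<\infty$, then $\mathcal Q$ is weakly compact.*

**Proof.** By (2) and Proposition 2.1(iii), every selection $q$ has $E[X\int q\,d\lambda]\le\mathcal R(X)$ for all $X$. Since $\mathcal E$ is closed, $\operatorname{cl}\mathcal S\subset\mathcal Q\subset\mathcal E$.

Fix $X\in\mathcal L^2$ and a positive integer $n$. For $k=0,\dots,n-1$, pick $Q_k\in\mathcal Q_{k/n}$ with $E[XQ_k]=\bar q_X(k/n)$, and put

$$
q_n(\beta):=Q_k\quad\text{for }k/n\le\beta<(k+1)/n .
$$

This step function is a selection, because $\mathcal Q_{k/n}\subset\mathcal Q_\beta$ when $k/n\le\beta$. The numbers $E[Xq_n(\beta)]=\bar q_X(\lfloor n\beta\rfloor/n)$ are at least $E[X]$, and they tend to $\bar q_X(\beta)$ by continuity. Fatou's lemma gives

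$$
\mathcal R(X)\le\liminf_{n\to\infty}\int E[Xq_n(\beta)]\,d\lambda(\beta)\le\sup_{Q\in\mathcal S}E[XQ]. \tag{4}
$$

Together with $\mathcal S\subset\mathcal Q\subset\mathcal E$, this proves (3), also when $\mathcal R(X)=\infty$.

The set $\mathcal S$ is convex and contains $1$. If $Q'\notin\operatorname{cl}\mathcal S$, separation in Hilbert space yields an $X$ with $E[XQ']>\sup_{Q\in\mathcal S}E[XQ]$, and then $Q'\notin\mathcal E$ by (4). Hence $\operatorname{cl}\mathcal S=\mathcal Q=\mathcal E$.

Finally, (2) and Proposition 2.1(ii) give $\|Q\|_2\le\kappa$ on $\mathcal Q$. A bounded closed convex subset of a Hilbert space is weakly compact. $\square$

The proof does not require $\mathcal L^2$ to be separable, whereas the interchange rule in [9, Proposition A.4] is stated for separable spaces. Nor does the choice of measurability convention matter. In [9], $\mathcal M$ is described as the set of Borel measurable maps with integrable norm, which is our $\mathcal M$ when $\mathcal L^2$ is separable. In general, the identity in (2) defines the integral of such a map by the Riesz representation theorem, and the inequality in (2) follows. The proof then applies unchanged.

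Taking $\lambda$ uniform on $(\alpha,1)$ gives [9, Corollary 3.2].

**3.2 Corollary** (the second-order case). *For $\alpha\in[0,1)$, the second-order superquantile at level $\alpha$ has the nonempty, convex, weakly compact risk envelope*

$$
\operatorname{cl}\Big\{\frac1{1-\alpha}\int_\alpha^1q(\beta)\,d\beta\ \Big|\ q\in\mathcal M,\ q(\beta)\in\mathcal Q_\beta\text{ for a.e. }\beta\in(\alpha,1)\Big\}.
$$

## 4 Applications to Closedness and Risk Identifiers

The closure is removed in [9, Proposition 3.3] when $\lambda$ is nonatomic and $\int(1-\beta)^{-1}d\lambda(\beta)<\infty$. The latter condition fails for second-order superquantiles. A standard weak compactness argument, carried out with a suitable weight, needs only $\kappa<\infty$ and therefore applies to Corollary 3.2.

**4.1 Proposition** (closedness of the integral). *If $\kappa<\infty$, then $\mathcal Q=\mathcal I$.*

**Proof.** Let $d\mu(\beta)=\sqrt{1-\beta}\,d\lambda(\beta)$, so that $\mu$ and $\lambda$ have the same null sets. Let $\mathcal H$ be the Hilbert space of strongly measurable maps $q:[0,1)\to\mathcal L^2$ with $\|q\|_{\mathcal H}^2:=\int\|q(\beta)\|_2^2\,d\mu(\beta)<\infty$. By the Cauchy–Schwarz inequality,

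$$
\int\|q(\beta)\|_2\,d\lambda(\beta)\le\sqrt\kappa\,\|q\|_{\mathcal H}.
$$

Thus $\mathcal H\subset\mathcal M$, and $q\mapsto\int q\,d\lambda$ is a bounded linear map from $\mathcal H$ to $\mathcal L^2$.

By Proposition 2.1(ii), every selection has $\|q\|_{\mathcal H}^2\le\kappa$. The selections therefore form a bounded convex subset of $\mathcal H$. This subset is closed, since convergent sequences in $\mathcal H$ have a.e. convergent subsequences and each $\mathcal Q_\beta$ is closed. It is consequently weakly compact. Its image $\mathcal I$ is then weakly compact, and hence closed. $\square$

We turn to the risk identifiers at a given $X\in\mathcal L^2$. Let $\mathcal Q_\beta^X$ be the convex set of maximizers in Proposition 2.1(iii). One of them, as verified in the Appendix, is

$$
\hat Q_\beta^X:=\frac{T_\beta}{1-\beta},\qquad T_0:=1,\qquad T_\beta:=\mathbf 1_{\{X>q_X(\beta)\}}+\theta_\beta\mathbf 1_{\{X=q_X(\beta)\}}\quad(0<\beta<1), \tag{5}
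$$

where $\theta_\beta\in[0,1]$ is chosen so that $E[T_\beta]=1-\beta$. Such a choice exists because $\mathbb P\{X>q_X(\beta)\}\le1-\beta\le\mathbb P\{X\ge q_X(\beta)\}$.

Let $\mathcal I^X$ be the set of integrals of selections having $q(\beta)\in\mathcal Q_\beta^X$ for $\lambda$-a.e. $\beta$, and put $\mathcal Q^X:=\operatorname{cl}\mathcal I^X$. The next result is [9, Theorem 3.6], with the closure removed in part (ii).

**4.2 Theorem** (identifiers of a mixture). *For every $X\in\mathcal L^2$, the set $\mathcal Q^X$ is convex, and the following hold.*

(i) *Every element of $\mathcal Q^X$ is a risk identifier at $X$.*

(ii) *If $\kappa<\infty$, then $\mathcal Q^X=\mathcal I^X$ is the set of all risk identifiers at $X$. It is weakly compact and contains $\int\hat Q_\beta^X\,d\lambda(\beta)$.*

**Proof.** Convexity is inherited from the sets $\mathcal Q_\beta^X$. By (2), $E[XQ]=\mathcal R(X)$ on $\mathcal I^X$, and hence on its closure. Since $\mathcal Q^X\subset\mathcal Q=\mathcal E$, this proves (i).

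Suppose that $\kappa<\infty$, and let $Q$ be a risk identifier at $X$. By Theorem 3.1 and Proposition 4.1, $\mathcal R(X)=E[XQ]<\infty$ and $Q=\int q\,d\lambda$ for a selection $q$. The function $\bar q_X(\beta)-E[Xq(\beta)]$ is a.e. nonnegative and has integral zero, so it vanishes a.e. Thus $Q\in\mathcal I^X$. With (i), this identifies both $\mathcal I^X$ and $\mathcal Q^X$ as the set of risk identifiers. That set is weakly compact, being a closed convex subset of $\mathcal Q$.

It remains to show that $\beta\mapsto\hat Q_\beta^X$ belongs to $\mathcal M$. For $\alpha<\beta$ we have $T_\alpha\ge T_\beta$. Indeed, if $\alpha=0$ or $q_X(\alpha)<q_X(\beta)$, then $T_\alpha=1$ wherever $T_\beta>0$. Otherwise the two differ only in their constant values on $\{X=q_X(\beta)\}$, and $T_\alpha$ has the larger mean. Hence $0\le T_\alpha-T_\beta\le1$, and

$$
\|T_\alpha-T_\beta\|_2^2\le E[T_\alpha-T_\beta]=\beta-\alpha .
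$$

So $\beta\mapsto\hat Q_\beta^X$ is continuous, which is also the content of [9, Proposition 3.5]. It is therefore strongly measurable, and its norm is integrable by Proposition 2.1(ii). $\square$

## A Appendix

The argument below is the classical one, based on the inequality behind the minimization formula of Rockafellar and Uryasev [10]. We write $x_+=\max\{0,x\}$.

**Proof of Proposition 2.1.** Part (i) holds because $1\le1/(1-\alpha)\le1/(1-\beta)$. Part (ii) follows by taking expectations in $Q^2\le Q/(1-\beta)$.

For (iii), the case $\beta=0$ is immediate from $\mathcal Q_0=\{1\}$. Let $\beta>0$ and $c=q_X(\beta)$. Every $Q\in\mathcal Q_\beta$ satisfies

$$
E[XQ]=c+E[(X-c)Q]\le c+\frac{E[(X-c)_+]}{1-\beta}.
$$

Equality holds for the density in (5), which lies in $\mathcal Q_\beta$, equals $1/(1-\beta)$ on $\{X>c\}$ and vanishes on $\{X<c\}$. Since $q_X$ is nondecreasing and distributed as $X$, we have $E[(X-c)_+]=\int_\beta^1(q_X(\gamma)-c)\,d\gamma$. The right side of the display is therefore $\bar q_X(\beta)$. Taking $Q=1$ gives $\bar q_X(\beta)\ge E[X]$. $\square$

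## References

[1] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance*, 26:1505–1518, 2002.

[2] M. Ang, J. Sun, and Q. Yao. On the dual representation of coherent risk measures. *Annals of Operations Research*, 262:29–46, 2018.

[3] Z. Artstein and J. A. Burns. Integration of compact set-valued functions. *Pacific Journal of Mathematics*, 58(2), 1975.

[4] A. S. Cherny. Weighted V@R and its properties. *Finance and Stochastics*, 10(3):367–393, 2006.

[5] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. de Gruyter, 2002.

[6] M. Herdegen and N. Khan. Mean-$\rho$ portfolio selection and $\rho$-arbitrage for coherent risk measures. *Mathematical Finance*, 32(1):226–272, 2022. Section number as in arXiv:2009.05498.

[7] M. Herdegen and C. Munari. An elementary proof of the dual representation of Expected Shortfall. arXiv:2306.14506, 2023.

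[8] M. B. Righi. A theory for combinations of risk measures. arXiv:1807.01977, 2018.

[9] R. T. Rockafellar and J. O. Royset. Superquantile/CVaR risk measures: second-order theory. *Annals of Operations Research*, 262:3–28, 2018. Statement numbers as in the version of November 5, 2015.

[10] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26:1443–1471, 2002.

[11] J. Sun and Q. Yao. On coherency and other properties of MAXVAR. arXiv:1703.10981, 2017.
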